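\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\begin{center}
{\LARGE Solvability of Generalized Support Vector Machines by Elimination of
Variables}\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent\textit{Abstract:} \ \ We give a short proof of the existence and
uniqueness theorem of Qi, Silvestrov and Nazir for generalized support vector
machines. The unknowns are eliminated one at a time, which is possible because
elimination preserves strong monotonicity. The only theorem used is the
intermediate value theorem on the real line, and continuity suffices in place
of the Lipschitz hypothesis.

\noindent\hrulefill

\section{Support Vector Machines}

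A support vector machine \cite{CV95} separates two classes of data by a
hyperplane of largest margin. Qi, Silvestrov and Nazir \cite{QSN16} proposed a
matrix version, the generalized support vector machine (GSVM), and formulated
it as a variational inequality for a map $G'$. Their main result
\cite[Theorem 2.10]{QSN16} gives a unique solution when $G'$ is $L$-Lipschitz
and $\alpha$-strongly monotone.

The simplest earlier proof that we know is the contraction argument of
Zarantonello \cite{Z60}, a projected form of which is used in \cite{QSN16}. It
combines the two hypotheses to bound the Lipschitz constant of $I-\rho G'$ by
$(1-2\rho\alpha+\rho^{2}L^{2})^{1/2}$, chooses $0<\rho<2\alpha/L^{2}$, and
applies Banach's fixed point theorem. If $G'$ is a gradient one can instead
minimize a potential, but this does not cover general maps. Minty \cite{M62}
and Browder \cite{B63} showed that the Lipschitz condition can be dropped. The
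usual proofs of this use heavier tools, such as Brouwer's theorem, or smoothing
followed by a global inverse function theorem; see \cite[Chapter 6]{OR70}.
Crouzeix \cite{C16} treated the related problem of monotone variational
inequalities on compact sets by elementary means.

In this paper, we solve the last equation of the system $G'(\bw)=0$ for the
last unknown and substitute the result into the other equations. This scheme is
old. It is Gaussian elimination for linear maps, and it is Dini's method for
the implicit function theorem, which de Oliveira \cite{O13} also uses to avoid
fixed point theorems. Similar inductions occur in circuit theory, under
hypotheses on principal minors \cite{FK70,SW69}. Our observation is that strong
monotonicity both solves the scalar equation and passes unchanged to the
smaller system, so that no derivatives or determinants are needed. We have not
found this argument in the literature, although for so classical a result it
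may have been noticed before. The statements proved below are known; what we
offer is the proof.\medskip

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm, $I$ for the identity map, and $\R_{+}^{n}$ for the
nonnegative orthant. As usual, $\R^{0}=\{0\}$.

\section{Generalized Support Vector Machines}

\noindent\textbf{Definition 2.1.} \ \ Let $G':\R^{n}\rightarrow\R^{n}$ and
$\eta>0$. A point $\bw^{\ast}$ is a \emph{solution of GSVM} if
\begin{equation}
\langle\eta G'(\bw^{\ast}),\bv-\bw^{\ast}\rangle\geq0\quad\text{for all }
\bv\in\R^{n}. \tag{2.1}
\end{equation}
This is inequality (2.5) of \cite{QSN16}, and it is the notion of solution used
in Theorem 2.10 there. In that paper $G'$ comes from the objective and the
positive factor $\eta$ from the margin constraint. Their origin plays no role
here, and $G'$ need not be a gradient.\bigskip

\noindent\textbf{Definition 2.2.} \ \ For $\alpha>0$, a map
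$T:\R^{n}\rightarrow\R^{n}$ is \emph{$\alpha$-strongly monotone} if
\begin{equation}
\langle T(\bx)-T(\by),\bx-\by\rangle\geq\alpha\|\bx-\by\|^{2}\quad
\text{for all }\bx,\by\in\R^{n}. \tag{2.2}
\end{equation}

\medskip
\noindent\textbf{Proposition 2.3.} \ \ Every continuous $\alpha$-strongly
monotone map $T:\R^{n}\rightarrow\R^{n}$ has a zero.\medskip

\noindent\textbf{Proof.} \ \ We use induction on $n$, the case $n=0$ being
trivial. For $n\geq1$, write points as $(\bu,t)\in\R^{n-1}\times\R$ and let $h$
be the last component of $T$. For two points with the same $\bu$, (2.2) says
that
\begin{equation}
h(\bu,t)-h(\bu,s)\geq\alpha(t-s)\quad\text{whenever }t\geq s. \tag{2.3}
\end{equation}
So $h(\bu,\cdot)$ increases strictly from $-\infty$ to $+\infty$, and by the
intermediate value theorem it has exactly one zero $\varphi(\bu)$. The function
$\varphi$ is continuous, since (2.3) gives
\begin{equation*}
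\alpha|\varphi(\bv)-\varphi(\bu)|\leq|h(\bu,\varphi(\bv))|\longrightarrow
|h(\bv,\varphi(\bv))|=0\quad\text{as }\bu\rightarrow\bv.
\end{equation*}
Hence
\begin{equation}
T(\bu,\varphi(\bu))=(S(\bu),0) \tag{2.4}
\end{equation}
for a continuous map $S:\R^{n-1}\rightarrow\R^{n-1}$. Because the last
component in (2.4) is zero, (2.2) at the points $(\bu,\varphi(\bu))$ and
$(\bv,\varphi(\bv))$ gives
\begin{equation*}
\langle S(\bu)-S(\bv),\bu-\bv\rangle\geq\alpha\|\bu-\bv\|^{2}.
\end{equation*}
By induction $S$ has a zero, and by (2.4) so does $T$. $\square$\bigskip

The next statement contains \cite[Theorem 2.10]{QSN16}, which assumes in
addition that $K$ is closed and convex and that $G'$ is Lipschitz.\bigskip

\noindent\textbf{Theorem 2.4.} \ \ Let $K\subseteq\R^{n}$, and let
$G':\R^{n}\rightarrow K$ be continuous and $\alpha$-strongly monotone. Then
GSVM has exactly one solution $\bw^{\ast}$, and $\bw^{\ast}\in K$.\medskip

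\noindent\textbf{Proof. \ Uniqueness}: Taking $\bv=\bw^{\ast}-G'(\bw^{\ast})$
in (2.1) shows that every solution is a zero of $G'$. By (2.2), there is at
most one zero.\smallskip

\noindent\textbf{Existence}: For each $\by\in\R^{n}$, Proposition 2.3 applies
to the map $\bw\mapsto G'(\bw)-\by$. Thus $G'$ takes every value in $\R^{n}$.
In particular $K=\R^{n}$, and $G'$ has a zero $\bw^{\ast}\in K$, which
satisfies (2.1). $\square$\bigskip

This completes the proof of the main theorem. The rest of the section compares
it with the contraction argument.\bigskip

\noindent\textbf{Example 2.5.} \ \ On $\R^{2}$ let
$G'(u,t)=(u^{3}+u+t-3,\ t-u)$. The mixed terms cancel in (2.2) and $u^{3}$ is
increasing, so $G'$ is $1$-strongly monotone. It is not Lipschitz, so
$I-\rho G'$ is not a contraction for any $\rho>0$. Nor is it a gradient, since
its Jacobian is not symmetric. Elimination gives $\varphi(u)=u$ and
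$S(u)=u^{3}+2u-3$, and therefore $\bw^{\ast}=(1,1)$. $\square$\bigskip

\noindent\textbf{Example 2.6.} \ \ On $\R$ let $G'(w)=w+1$, so that the
solution of (2.1) is $-1$. The argument printed in \cite{QSN16} finds the fixed
point of $I-\rho G'$ followed by projection onto $\R_{+}^{n}$, which here is
$0$. That argument therefore solves the variational inequality over the
orthant, and the projection has to be omitted to obtain (2.1).
$\square$\bigskip

The inequality over the orthant, or over any nonempty closed convex set, also
follows from Proposition 2.3 without a Lipschitz condition. The deduction is
the standard penalty method \cite{L69}, which we include for
completeness.\bigskip

\noindent\textbf{Corollary 2.7.} \ \ Let $C\subseteq\R^{n}$ be nonempty, closed
and convex, and let $T$ be as in Proposition 2.3. Then exactly one
$\bw^{\ast}\in C$ satisfies $\langle T(\bw^{\ast}),\bv-\bw^{\ast}\rangle\geq0$
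for all $\bv\in C$.\medskip

\noindent\textbf{Proof. \ Uniqueness}: Test each of two solutions against the
other, add the inequalities, and use (2.2).\smallskip

\noindent\textbf{Existence}: Let $P$ be the nearest point map onto $C$. Recall
that $P$ is $1$-Lipschitz and that $\langle\bx-P\bx,P\bx-\bv\rangle\geq0$ for
$\bx\in\R^{n}$ and $\bv\in C$. By the first property, $T+k(I-P)$ is continuous
and $\alpha$-strongly monotone for $k=1,2,\dots$, so it has a zero $\bx_{k}$.
By the second, for every $\bv\in C$,
\begin{equation}
\langle T(\bx_{k}),\bv-\bx_{k}\rangle
=k\langle\bx_{k}-P\bx_{k},\bx_{k}-\bv\rangle
\geq k\|\bx_{k}-P\bx_{k}\|^{2}\geq0. \tag{2.5}
\end{equation}
With (2.2) this yields
$\alpha\|\bv-\bx_{k}\|^{2}\leq\langle T(\bv),\bv-\bx_{k}\rangle$. Hence
$(\bx_{k})$ is bounded, and a subsequence converges to some $\bw^{\ast}$. Along
it, $\bx_{k}-P\bx_{k}=-T(\bx_{k})/k\rightarrow0$, so $\bw^{\ast}\in C$. Passing
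to the limit in (2.5) gives the required inequality. $\square$\bigskip

\noindent\textbf{Conclusion}. The existence and uniqueness theorem for GSVM
reduces, by substitution, to the fact that a continuous real function of slope
at least $\alpha$ has a zero. The Lipschitz constant, the step size, the
contraction estimate and the fixed point theorem of the earlier proof are all
unnecessary, and the proof of Theorem 2.4 uses no compactness or convexity
argument in their place.

\end{document}
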